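\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Bad}{Bad}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\rs}{\rho_{\mathrm{span}}}
\newcommand{\rl}{\rho_{\mathrm{loc}}}

\title{\huge Quantum Advantage for Gibbs Sampling on\\ Random Sparse Hypergraphs with Vector Spins}
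\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoded Quantum Interferometry (DQI) with unambiguous measurements and Prange's classical algorithm are known to sample random Max-$k$-XORSAT down to exactly the same temperature. We ask whether this tie survives when Ising spins are replaced by long binary vectors, and show that it does not.
We place vector spins on the hyperedges of an Erd\H{o}s--R\'enyi hypergraph with $N$ vertices and average degree $D$, impose a parity constraint at every vertex, and let blocks of spins interact through random potentials given by an oracle.
Let $\rho=1-K_*(k)/D$ and $\rho'=1-D_d(k)/D$, where $K_*$ and $D_d$ are the rank and $2$-core thresholds.
Prange's algorithm samples when $\tanh\beta<\rho$, whereas DQI, with Gaussian elimination as its only decoder, samples when $\frac12-\frac12\sech\beta<\rho$.
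Conversely, every classical sampler needs $\exp(N^{\Omega(1)})$ queries when $\tanh\beta>\rho'$, and so does every quantum sampler when $\frac12-\frac12\sech\beta>\rho'$.
For $k=3$ and $D=6$, DQI samples at every temperature, while all classical algorithms fail once $\tanh\beta>0.591$.
For an ensemble with mixed hyperedge sizes the gap between $\rho$ and $\rho'$ is arbitrarily small, so that both algorithms are essentially optimal.
A provable black-box advantage for DQI therefore does not require an algebraic code.
\end{abstract}

\tableofcontents

\section{Introduction}

Random sparse systems of parity constraints are a standard setting in which to test whether quantum algorithms help on problems that were not designed for them. Decoded Quantum Interferometry (DQI)~\cite{JSW25}, a descendant of Regev's reduction~\cite{Reg09}, turns such problems into decoding problems. So far, progress on the decoder has been met by progress on the classical side. Unambiguous measurements followed by Gaussian elimination are matched by Prange's algorithm~\cite{Pra62,CT23}, and a refinement of these measurements is matched by a refinement of that algorithm~\cite{SMR26}. Local quantum decoders stop at the reconstruction threshold, which local classical dynamics are also predicted to reach~\cite{JNZ26,ACF26}.

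Zhou, Shutty, Sellke, and Jordan~\cite{ZSSJ26} found an especially clean tie. Gibbs sampling at inverse temperature $\beta$ involves two parameters,
\begin{equation}\label{eq:params}
\gamma=\tfrac12-\tfrac12\sech\beta
\qquad\text{and}\qquad
\theta=\tanh\beta=2\sqrt{\gamma(1-\gamma)} .
\end{equation}
Prange's algorithm must solve a fraction $\theta$ of the constraints. DQI must correct errors on only a fraction $\gamma$, which is about $\theta^2/4$ at high temperature. However, a flipped bit does not reveal its location. Turning flips into erasures by unambiguous measurements raises the rate from $\gamma$ back to exactly $\theta$, and the two algorithms then meet the same rank threshold. This suggests a question that does not appear to have been raised: \emph{is the tie caused by the lack of structure in the hypergraph, or only by the fact that each spin is a single bit?}

We show that the tie disappears for vector spins. If each spin is a long binary vector and the parity constraints act on every component, then all components suffer errors at the same places. Their syndromes span a subspace from which those places can be read off. This is the observation behind the Metzner--Kapturowski decoder for interleaved codes~\cite{MK90}. It lets DQI compare $\gamma$ itself with the rank threshold, for \emph{every} binary linear code, while Prange's algorithm still pays $\theta$.

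We then prove that no classical algorithm restores the tie. For this we put the spins on the hyperedges of the random hypergraph, group them into blocks, and give each block a random potential accessed through an oracle. The main step is that randomly blocked low-density parity-check (LDPC) codes are list recoverable from input lists of size $\exp(N^{\Omega(1)})$. The same property also bounds arbitrary \emph{quantum} algorithms. For a suitable random sparse ensemble of rate close to $R$, the two parameters in \eqref{eq:params} thus locate the two computational thresholds, up to an arbitrarily small error: classical sampling becomes hard at $\theta=R$, and quantum sampling at $\gamma=R$.

The closest earlier results are two oracle separations built on folded Reed--Solomon codes. Yamakawa and Zhandry~\cite{YZ24} treated exact search. Kramer, Gil-Fuster, Jones, Eisert, and Schreiber~\cite{KGJ26} treated approximate optimization. They showed that the best classical satisfied fraction is $(1+R)/2$, and reached any fraction below $\frac12+\sqrt{R(1-R)}$, for $R\le\frac12$, with a quantum algorithm based on list decoding. Both works use the algebraic structure of the code twice, once to decode and once for list recovery. We obtain the same two values for random sparse codes, strengthen the task achieved from optimization to coherent Gibbs sampling, and add a matching bound on quantum algorithms, which \cite{KGJ26} does not provide. Our deduction of classical hardness from list recovery follows these two papers.

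Our separation, like theirs, is in query complexity, and each potential depends on polynomially many bits. It does not decide whether DQI has an advantage for the Ising model of \cite{ZSSJ26}.

\section{Main Results}

Throughout, $M=n^2$ and $n\to\infty$ with all other parameters fixed. An \emph{ensemble} is a sequence of linear codes $\cC\subseteq\FF_2^M$, which may be random. Elements of $[M]$ are called \emph{sites}. The symbols $\gamma$ and $\theta$ always refer to \eqref{eq:params}.

\begin{definition}[Vector-spin model]\label{def:model}
Let $r=2M$. The configuration space $\Omega$ consists of the matrices $X\in\FF_2^{M\times r}$ all of whose columns lie in $\cC$. The rows of $X$ are the \emph{spins}. Partition the sites uniformly at random, independently of $\cC$, into \emph{blocks} $I_1,\dots,I_n$ of size $n$. Let $X_j\in\Sigma:=\FF_2^{n\times r}$ be the submatrix formed by the rows in $I_j$. For independent uniformly random functions $f_1,\dots,f_n:\Sigma\to\{\pm1\}$, set
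\begin{equation}\label{eq:H}
H(X)=-\sum_{j=1}^n f_j(X_j),
\qquad
\mu_\beta(X)\propto e^{-\beta H(X)}\quad(X\in\Omega).
\end{equation}
The measure $\mu_\infty$ is uniform on the minimizers of $H$. An algorithm is given $\cC$ and the blocks, and may query $(j,y)\mapsto f_j(y)$.
\end{definition}

With $r=1$, singleton blocks, $f_j(y)=J_j(-1)^y$, and $\cC$ the column space of a sparse matrix, \eqref{eq:H} would be the Max-XORSAT Hamiltonian of \cite{ZSSJ26}.

Our results depend on the code through two erasure thresholds. For $U\subseteq[M]$, let $\cl(U)$ be the set of sites whose values are determined by those on $U$:
\[
\cl(U)=\{e\in[M]:\ c_e=0\text{ for every }c\in\cC\text{ that vanishes on }U\}.
\]

\begin{definition}[Spanning threshold]\label{def:span}
The threshold $\rs$ is the supremum of those $\rho\in[0,1]$ for which there is $\delta>0$ such that a uniformly random set $U$ of $\lfloor\rho M\rfloor$ sites satisfies $|\cl(U)|\le(1-\delta)M$ with high probability. If there is no such $\rho$, we set $\rs=0$.
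\end{definition}

The codewords vanishing on $U$ form a space of dimension at least $\dim\cC-|U|$, so at least that many sites lie outside $\cl(U)$. Hence $\rs\ge R$ for every ensemble of rate at least $R-o(1)$. Our first result needs no further assumption on the code.

\begin{theorem}[Gibbs sampling by interleaved DQI]\label{thm:dqi}
Fix any ensemble and any $\beta\in[0,\infty]$ with $\gamma<\rs$. There is a polynomial-time quantum algorithm that queries each $f_j$ once, in parallel, and outputs a state at expected trace distance $o(1)$ from $\sum_{X}\sqrt{\mu_\beta(X)}\ket X$.
\end{theorem}

The proof is in Section~\ref{sec:dqi}. For comparison, Appendix~\ref{app:prange} shows that Prange's algorithm samples from $\mu_\beta$ when $\theta<\rs$. The second threshold asks when most sites can be recovered from a bounded number of others.

\begin{definition}[Local threshold]\label{def:local}
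For a simple graph $\cN$ on $[M]$, write $\cN(e)$ for the set of neighbors of $e$, and let
\[
\Bad_\cN(U)=\{e\in[M]:\ e\notin\cl(U\cap\cN(e))\}.
\]
A code is \emph{$(\rho,\eta,\Lambda)$-local} if some $\cN$ of maximum degree at most $\Lambda$ satisfies $\EE|\Bad_\cN(U)|\le\eta M$, where $U$ contains each site independently with probability $\rho$. The threshold $\rl$ is the infimum of those $\rho$ such that, for every $\eta>0$, there is a constant $\Lambda\ge1$ for which $\cC$ is $(\rho,\eta,\Lambda)$-local with high probability. If there is no such $\rho$, we set $\rl=1$.
\end{definition}

We say that an ensemble has \emph{linear distance} if, for some $\delta>0$, with high probability every nonzero codeword has weight at least $\delta M$.

\begin{theorem}[Failure of classical and quantum samplers]\label{thm:hard}
Fix an ensemble with linear distance and $\rs>0$, and fix $\beta\in[0,\infty]$. There is $c>0$ such that the following hold with high probability over the code and the blocks.
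\begin{enumerate}
\item[(a)] If $\theta>\rl$, then the output law of every classical algorithm with at most $2^{n^c}$ queries has total variation distance $1-o(1)$ from $\mu_\beta$, in expectation over $f$.
\item[(b)] If $\gamma>\rl$, then the same holds for every quantum algorithm with at most $2^{n^c}$ queries.
\end{enumerate}
\end{theorem}

The algorithms may depend arbitrarily on the code and the blocks, and may use unlimited time. The proof, in Section~\ref{sec:hard}, shows that they cannot even reach the typical energy of $\mu_\beta$. The separation therefore also holds for approximate optimization, where the answer can be checked classically with $n$ queries.

We now specialize to the hypergraphs of \cite{ZSSJ26}.

\begin{definition}[Erd\H{o}s--R\'enyi ensemble]\label{def:ER}
Fix $k\ge3$ and $D>0$, and let $N=\lceil kM/D\rceil$. Let $B\in\FF_2^{M\times N}$ be the incidence matrix of $M$ independent uniform $k$-subsets of $[N]$, and take $\cC=\ker B^T$. Thus the sites are the hyperedges, and the spins around each vertex sum to zero.
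\end{definition}

Two constants govern this ensemble. The first is the rank threshold $K_*(k)\le k$: with high probability, $\lfloor Nd/k\rfloor$ such rows are linearly independent if $d<K_*(k)$ and dependent if $d>K_*(k)$~\cite[Theorem~2]{COKKR24}. The second is the $2$-core threshold
\[
D_d(k)=\inf\{d>0:\ q=1-e^{-dq^{k-1}}\text{ for some }q\in(0,1]\}.
\]

\begin{theorem}[Quantum advantage on Erd\H{o}s--R\'enyi hypergraphs]\label{thm:ER}
For $k\ge3$ and $D>K_*(k)$, the Erd\H{o}s--R\'enyi ensemble has linear distance, and
\[
\rs\ge1-\frac{K_*(k)}{D},
\qquad
\rl\le1-\frac{D_d(k)}{D}.
\]
In particular, if $D>2K_*(k)$, then DQI samples in polynomial time at every $\beta\in[0,\infty]$, whereas classical sampling needs $\exp(N^{\Omega(1)})$ queries whenever $\tanh\beta>1-D_d(k)/D$.
\end{theorem}

Table~\ref{tab:k3} shows that the separation is already present at smaller degrees.

\begin{table}[ht]
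\centering
\begin{tabular}{c|cc|cc}
\hline
$D$ & Prange works below & classically hard above & DQI works below & quantumly hard above\\
\hline
3 & 0.082 & 0.182 & 0.548 & 0.771\\
4 & 0.311 & 0.387 & 0.926 & 0.974\\
5 & 0.449 & 0.509 & 0.994 & no bound\\
6 & 0.541 & 0.591 & all $\beta$ & never\\
\hline
\end{tabular}
\caption{Bounds on $\tanh\beta$ for $k=3$. We use $K_*(3)/3=0.917935$ and $D_d(3)/3=0.818469$, as quoted in \cite[Appendix~A]{ZSSJ26}.}
\label{tab:k3}
\end{table}

Mixing hyperedge sizes makes the remaining gaps as small as we like.

\begin{theorem}[Sharp thresholds]\label{thm:sharp}
For every $R\in(0,1)$ and $0<\epsilon<\min(R,1-R)$, there is an ensemble $\cC=\ker B^T$, where $B$ has i.i.d.\ rows of bounded weight, which has linear distance and satisfies $\rs\ge R-\epsilon$ and $\rl\le R+\epsilon$.
Consequently, classical sampling is efficient for $\theta<R-\epsilon$ and needs $2^{n^{\Omega(1)}}$ queries for $\theta>R+\epsilon$. The same holds for quantum sampling with $\gamma$ in place of $\theta$.
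\end{theorem}

Theorems~\ref{thm:ER} and~\ref{thm:sharp} are proved in Section~\ref{sec:thresholds}. For small $R$, the classical and quantum thresholds are $\beta\approx R$ and $\beta\approx2\sqrt R$, so their ratio is unbounded.

\begin{remark}[Role of the ingredients]
The gain from $\theta$ to $\gamma$ comes from the vector spins. Large blocks and linear distance are what the lower bounds need. This is why we use $\ker B^T$ rather than the column space of $B$, which contains words of bounded weight.
\end{remark}

We leave three questions open.
\begin{enumerate}
\item Where do the thresholds of the Erd\H{o}s--R\'enyi ensemble lie between $1-K_*/D$ and $1-D_d/D$? Our list recovery argument needs short parity checks and does not reach the rank threshold.
\item Is there an advantage for explicit Hamiltonians? The proof of Theorem~\ref{thm:dqi} uses only that the $f_j$ are independent and have mean-zero, uncorrelated values. It therefore covers $f_j=(-1)^{p_j}$ for uniformly random polynomials $p_j$ of degree at most three, in the spirit of \cite{BDG25}. We prove no hardness in that case.
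\item How short can the spins be? Our decoder needs $r$ of order $M$.
\end{enumerate}

\section{Gibbs Sampling by Interleaved DQI}\label{sec:dqi}

This section proves Theorem~\ref{thm:dqi}. We first reduce sampling to the problem of locating errors, and then solve that problem by linear algebra.

Let $G\in\FF_2^{M\times m}$ be a matrix whose columns form a basis of $\cC$, and let $g_e\in\FF_2^m$ be its rows. Then $Y\mapsto GY$ is a bijection from $\FF_2^{m\times r}$ to $\Omega$. For $S\subseteq[n]$, put
\[
I_S=\bigcup_{j\in S}I_j,
\qquad
V_S=\operatorname{span}\{g_e:e\in I_S\},
\qquad
\nu_p(S)=p^{|S|}(1-p)^{n-|S|}.
\]
Note that $e\in\cl(I_S)$ if and only if $g_e\in V_S$.

\subsection{Reducing Gibbs Sampling to Locating Errors}

Draw $S\sim\nu_\gamma$, and let $W\in\FF_2^{m\times r}$ have independent uniform columns in $V_S$. Equivalently, $W=G^TE$ is the syndrome of an error $E$ that is uniform on the rows $I_S$ and zero elsewhere. The next lemma is a form of the reduction in \cite{ZSSJ26} in which only $S$, and not $E$, has to be recovered. This matters because the syndrome need not determine $E$.

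\begin{lemma}\label{lem:reduction}
Fix the code and the blocks. Let $\Dec$ be an efficiently computable map with $\PP[\Dec(W)\ne S]=\kappa$. Then a polynomial-size circuit with one query to each $f_j$ prepares $\sum_X\sqrt{\mu_\beta(X)}\ket X$ up to trace distance $\sqrt{2\kappa}$, in expectation over $f$.
\end{lemma}

\begin{proof}
Define
\[
\ket{\phi_S}=2^{-mr/2}\sum_Y\prod_{j\in S}f_j\big((GY)_j\big)\ket Y,
\qquad
\ket\Phi=\sum_S\sqrt{\nu_\gamma(S)}\ket{\phi_S}.
\]
The amplitude of $\ket\Phi$ at $Y$ is $2^{-mr/2}\prod_j\big(\sqrt{1-\gamma}+\sqrt\gamma f_j(X_j)\big)$, where $X=GY$. It is nonnegative, and by \eqref{eq:params} its square is proportional to $\prod_j(1+\theta f_j(X_j))$. So $\ket\Phi$ is a multiple of the target state, up to the efficient isometry $Y\mapsto GY$.

The potentials are independent, with $\EE f_j(y)=0$ and $\EE f_j(y)f_j(y')=\mathbf 1\{y=y'\}$. This has two consequences. First,
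\begin{equation}\label{eq:cross}
\EE_f\ket{\phi_S}\!\bra{\phi_{S'}}=0\qquad(S\ne S').
\end{equation}
Second, writing $\Had$ for the Hadamard transform,
\begin{equation}\label{eq:syndrome}
\EE_f\big|\bra W\Had\ket{\phi_S}\big|^2
=2^{-2mr}\sum_{Y,Y':\ Y+Y'\in(V_S^\perp)^r}(-1)^{\langle W,Y+Y'\rangle}
=\frac{\mathbf 1\{W\in V_S^{\,r}\}}{|V_S|^r},
\end{equation}
where $V^r$ denotes the matrices with all columns in $V$. This is the law of $W$ given $S$.

The circuit starts from the product state $\sum_S\sqrt{\nu_\gamma(S)}\ket S$ and the uniform superposition over $Y$. It computes $GY$, applies the phase $f_j((GY)_j)$ controlled on $j\in S$ for each $j$, and uncomputes $GY$. This gives $\sum_S\sqrt{\nu_\gamma(S)}\ket S\ket{\phi_S}$. It then applies $\Had$ to the second register, adds $\Dec(W)$ bitwise to the first register, and applies $\Had$ again. The result is
\[
\ket\Psi=\sum_{S,S'}\sqrt{\nu_\gamma(S)}\,\ket{S\triangle S'}\otimes\Pi_{S'}\ket{\phi_S},
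\qquad
\Pi_{S'}=\sum_{W:\ \Dec(W)=S'}\Had\ket W\!\bra W\Had .
\]
The $\Pi_{S'}$ are orthogonal projectors summing to the identity, so
\[
\ket\Psi-\ket\emptyset\ket\Phi=\sum_S\sqrt{\nu_\gamma(S)}\,A_S\ket{\phi_S},
\qquad
A_S=\sum_{S'\ne S}\big(\ket{S\triangle S'}-\ket\emptyset\big)\otimes\Pi_{S'} .
\]
The operators $A_S$ do not depend on $f$, and $A_S^\dagger A_S=2(1-\Pi_S)$. By \eqref{eq:cross} and \eqref{eq:syndrome},
\[
\EE_f\big\|\ket\Psi-\ket\emptyset\ket\Phi\big\|^2
=2\sum_S\nu_\gamma(S)\,\EE_f\bra{\phi_S}(1-\Pi_S)\ket{\phi_S}=2\kappa .
\]
The trace distance between two pure states is the Euclidean distance from one of them to the line spanned by the other. It is therefore at most $\|\ket\Psi-\ket\emptyset\ket\Phi\|$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Locating Errors by Gaussian Elimination}

Call $S\subseteq[n]$ \emph{free} if $I_j\not\subseteq\cl(I_{S\setminus\{j\}})$ for every $j\in[n]$.

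\begin{lemma}\label{lem:free}
If $0\le p<\rs$, then $S\sim\nu_p$ is free with high probability over the code, the blocks, and $S$.
\end{lemma}

\begin{proof}
Choose $\rho>p$ and $\delta>0$ as in Definition~\ref{def:span}. With high probability $|S|\le\rho n$. Given $S$, the set $I_S$ is uniform among sets of its size and independent of the code. Since $\cl$ is monotone, $|\cl(I_S)|\le(1-\delta)M$ with high probability, and then the same bound holds for every $I_{S\setminus\{j\}}$.

Fix $j$ and condition on the code, on $S$, and on $I_{S\setminus\{j\}}$. The block $I_j$ is a uniform $n$-subset of the remaining sites. If $|\cl(I_{S\setminus\{j\}})|\le(1-\delta)M$, it lies inside this closure with probability at most $(1-\delta)^n$. A union bound over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dqi}]
We use the decoding rule of \cite{MK90}, applied to blocks:
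\[
\Dec(W)=\{j\in[n]:\ g_e\text{ lies in the column space of }W\text{ for every }e\in I_j\}.
\]
Gaussian elimination computes it. By a union bound over the hyperplanes of $V_S$, the $r$ columns of $W$ span $V_S$ except with probability $2^{m-r}\le2^{-M}$. When they do, $\Dec(W)=\{j:I_j\subseteq\cl(I_S)\}$, and this equals $S$ if $S$ is free. By Lemma~\ref{lem:free}, the failure probability $\kappa$ has expectation $o(1)$ over the code and the blocks. Lemma~\ref{lem:reduction} and Jensen's inequality give the theorem.
\end{proof}

\section{List Recovery and Hardness of Sampling}\label{sec:hard}

We first compute the energy of a Gibbs sample and state the list recovery property. We then show that this property keeps classical and quantum algorithms from reaching that energy.

\subsection{Typical Energy and List Recovery}

Set
\begin{equation}\label{eq:w}
w(X)=\frac1{|\Omega|}\prod_{j=1}^n\big(1+\theta f_j(X_j)\big),
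\qquad
Z=\sum_{X\in\Omega}w(X).
\end{equation}
Then $w=Z\mu_\beta$, including when $\beta=\infty$, and so $\|\mu_\beta-w\|_1=|Z-1|$.

\begin{lemma}\label{lem:energy}
Suppose that no block is contained in $\cl(\emptyset)$. Then $\EE_f\|\mu_\beta-w\|_1=o(1)$. Moreover, for every fixed $a<\theta$, we have $\EE_f\,\mu_\beta\{X:H(X)\le-an\}=1-o(1)$.
\end{lemma}

\begin{proof}
Let $X,X'$ be independent and uniform in $\Omega$. A spin outside $\cl(\emptyset)$ is uniform in $\FF_2^r$, so $\PP[X_j=X'_j]\le2^{-r}$ for each $j$. Hence $\EE Z=1$ and
\[
\EE Z^2=\EE(1+\theta^2)^{|\{j:\,X_j=X_j'\}|}\le1+n2^{n-r}.
\]
This proves the first claim. Next, $\EE_f\,w\{H>-an\}$ is the probability that $n$ independent signs of mean $\theta$ sum to less than $an$, which tends to zero.
\end{proof}

For $Q\subseteq[n]\times\Sigma$ and $X\in\Omega$, write $\deg_X(Q)=|\{j:(j,X_j)\in Q\}|$.

\begin{definition}[List recovery]
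The space $\Omega$ is \emph{$(\rho,T,\cL)$-list recoverable} if, for every $Q$ with $|Q|\le T$, at most $\cL$ configurations $X\in\Omega$ have $\deg_X(Q)\ge\rho n$.
\end{definition}

\begin{theorem}[List recovery from large lists]\label{thm:LR}
Fix an ensemble with linear distance, and fix $\rho>\rl$. There is $c>0$ such that, with high probability over the code and the blocks, $\Omega$ is $(\rho,2^{n^c},2^{n^{1-c}})$-list recoverable.
\end{theorem}

We postpone the proof to Section~\ref{sec:LR}. The next two propositions hold for any list recoverable set $\Omega\subseteq\Sigma^n$.

\subsection{Obstruction to Classical Algorithms}

The following argument is that of \cite{YZ24}, with the tail estimate added in \cite{KGJ26}.

\begin{proposition}\label{prop:classical}
Fix $0<\rho<a\le1$. If $\Omega$ is $(\rho,T+n,\cL)$-list recoverable, then a classical algorithm with $T$ queries outputs $X\in\Omega$ with $H(X)\le-an$ with probability at most $\cL e^{-\Omega(n)}$.
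\end{proposition}

\begin{proof}
We may assume that the algorithm is deterministic and, at the cost of $n$ more queries, that it queries every block of its output. Let $\ell=\lceil\rho n\rceil$, and let $\mathcal E_X$ be the event that at least $\ell$ of the pairs $(j,X_j)$ are queried. When the $\ell$-th of them is answered, the other $n-\ell$ values $f_j(X_j)$ are independent fair signs given the transcript. For large $n$, Hoeffding's inequality gives
\[
\PP[\mathcal E_X\text{ and }H(X)\le-an]\le\PP[\mathcal E_X]\,e^{-(an-\ell)^2/(2n)} .
\]
The event $\mathcal E_X$ holds for the output, and it holds for at most $\cL$ configurations in any run. Summing over $X$ proves the claim.
\end{proof}

\subsection{Obstruction to Quantum Algorithms}

For quantum algorithms, the set of queried points is replaced by the Fourier support of the state as a function of $f$, as in Zhandry's recording technique~\cite{Zha19}. Hoeffding's inequality is replaced by the uncertainty principle for Hamming balls~\cite{PS19}, for which we include a short proof.

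\begin{lemma}\label{lem:uncertainty}
Fix $a,s>0$ with $a^2+s^2>1$. On $n$ qubits, let $\Gamma$ be the spectral projector onto $\sum_j\sigma^z_j\ge an$, and let $\Gamma'$ be the spectral projector onto $\sum_j\sigma^x_j\ge sn$. Then $\|\Gamma\Gamma'\|\le e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Put $b=\sqrt{a^2+s^2}>1$. For $t>0$, let $A=\exp(ta\sum_j\sigma^z_j)$ and $A'=\exp(ts\sum_j\sigma^x_j)$. Then
\[
\|\Gamma\Gamma'\|\le\|\Gamma A^{-1}\|\,\|AA'\|\,\|A'^{-1}\Gamma'\|
\le e^{-tb^2n}\,\big\|e^{ta\sigma^z}e^{ts\sigma^x}\big\|^n .
\]
Since $\|a\sigma^z+s\sigma^x\|=b$, the last norm is at most $1+tb+O(t^2)$. As $b^2>b$, a small constant $t$ suffices.
\end{proof}

\begin{proposition}\label{prop:quantum}
Fix $0<\rho<\frac12$ and $a>2\sqrt{\rho(1-\rho)}$. If $\Omega$ is $(\rho,T,\cL)$-list recoverable, then a quantum algorithm with $T$ queries outputs $X\in\Omega$ with $H(X)\le-an$ with probability at most $(1+T^2\cL)e^{-\Omega(n)}$.
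\end{proposition}

\begin{proof}
Defer all measurements and use phase queries $\ket{j,y,b}\mapsto f_j(y)^b\ket{j,y,b}$ with $b\in\{0,1\}$. Regard the state after $t$ queries as a vector-valued function $\psi_t$ of $f$, with squared norm $\EE_f\|\psi_t(f)\|^2=1$. Then $\psi_t=U_t\psi_{t-1}$, where $U_t$ is a query followed by a fixed unitary. Expand functions of $f$ in the orthonormal characters $\chi_Q=\prod_{(j,y)\in Q}f_j(y)$. A query adds or removes at most one element of $Q$. Hence $\psi_t$ is supported on sets with $|Q|\le t$.

Fix $X\in\Omega$ and let $\ell=\lceil\rho n\rceil+1$. We use the following projectors:
\begin{itemize}
\item $E_{X,d}$ projects onto the characters with $\deg_X(Q)=d$, and $P_X=\sum_{d\ge\ell}E_{X,d}$.
\item $\Gamma_X$ multiplies by the indicator of $\{f:H(X)\le-an\}$. It commutes with every $U_t$.
\item $O_X$ projects the output register onto $X$. It commutes with the projectors above.
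\end{itemize}
The success probability is $\sum_X\|\Gamma_XO_X\psi_T\|^2$.

View the $n$ signs $f_j(X_j)$ as qubits. Then $-H(X)=\sum_j\sigma^z_j$ and $n-2\deg_X=\sum_j\sigma^x_j$. The hypothesis on $a$ says that $a^2+(1-2\rho)^2>1$. Applying Lemma~\ref{lem:uncertainty} with $s$ slightly below $1-2\rho$ gives $\zeta=e^{-\Omega(n)}$, independent of $X$, such that
\begin{equation}\label{eq:low}
\|\Gamma_X\varphi\|\le\zeta\|\varphi\|
\qquad\text{whenever $\varphi$ is supported on $\deg_X\le\ell$.}
\end{equation}
This bounds the part of $\psi_T$ outside the range of $P_X$:
\begin{equation}\label{eq:part1}
\sum_X\|\Gamma_XO_X(1-P_X)\psi_T\|^2\le\zeta^2\sum_X\|O_X\psi_T\|^2\le\zeta^2 .
\end{equation}

For the other part, we track the amplitude as it crosses level $\ell$. Since $P_X\psi_0=0$, telescoping gives
\[
P_X\psi_T=\sum_{t=1}^TU_T\cdots U_{t+1}\,\varphi_{X,t},
\qquad
\varphi_{X,t}=(P_XU_t-U_tP_X)\psi_{t-1}.
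\]
Because $U_t$ changes $\deg_X$ by at most one,
\[
\varphi_{X,t}=E_{X,\ell}U_tE_{X,\ell-1}\psi_{t-1}-E_{X,\ell-1}U_tE_{X,\ell}\psi_{t-1}.
\]
The two terms are orthogonal, so $\|\varphi_{X,t}\|\le\|(E_{X,\ell-1}+E_{X,\ell})\psi_{t-1}\|$. Each $Q$ in the support of $\psi_{t-1}$ has $\deg_X(Q)\ge\ell-1\ge\rho n$ for at most $\cL$ configurations. Therefore $\sum_X\|\varphi_{X,t}\|^2\le\cL$ for every $t$.

Now commute $\Gamma_X$ past $U_T\cdots U_{t+1}$ and apply \eqref{eq:low} to each $\varphi_{X,t}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:part2}
\sum_X\|\Gamma_XO_XP_X\psi_T\|^2
\le\sum_X\Big(\zeta\sum_{t=1}^T\|\varphi_{X,t}\|\Big)^2
\le\zeta^2T^2\cL .
\end{equation}
By \eqref{eq:part1} and \eqref{eq:part2}, the success probability is at most $2\zeta^2(1+T^2\cL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a), choose $\rl<\rho<a<\theta$. For (b), choose $\rl<\rho<\gamma\le\frac12$ and then $2\sqrt{\rho(1-\rho)}<a<\theta$, which is possible by \eqref{eq:params}. Let $c_0\in(0,1)$ be the constant of Theorem~\ref{thm:LR} for this $\rho$, and set $c=c_0/2$. Both $T=2^{n^c}$ and $\cL=2^{n^{1-c_0}}$ are $e^{o(n)}$. By Proposition~\ref{prop:classical} or~\ref{prop:quantum}, the output has energy at most $-an$ with probability $e^{-\Omega(n)}$.

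On the other hand, Lemma~\ref{lem:free} with $p=0$ shows that Lemma~\ref{lem:energy} applies with high probability. The same event then has expected Gibbs measure $1-o(1)$.
\end{proof}

\section{List Recovery and Thresholds of Random Sparse Codes}\label{sec:LR}

It remains to prove Theorems~\ref{thm:LR}, \ref{thm:ER}, and~\ref{thm:sharp}. The idea for the first is to reveal a vanishing fraction of the blocks. Short parity checks then determine a sample of the spins in the other blocks, and this sample exposes every list entry that is far from the truth.

Grouping symbols into blocks goes back to \cite{AEL95}. Pruning candidates with a few revealed symbols is familiar from direct product decoding~\cite{IJKW10} and from list recovery~\cite{HW18,KRSW23}. The results for expander codes in \cite{HW18,ST25} are aimed at input lists of constant size, and \cite{HS26} treats large lists at vanishing rate. Here we need constant rate and lists that are superpolynomial in the length of the code.

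\paragraph{Parameter hierarchy.}
Let $\delta$ be the distance constant of the ensemble. Choose $\rho_0<\rho$ with the property in Definition~\ref{def:local}. Then choose, in this order,
\begin{equation}\label{eq:hierarchy}
\eta_1=\frac\delta4,\qquad\Lambda_1,\qquad
\eta_2=\frac{\delta}{8\Lambda_1},\qquad\Lambda_2,\qquad
c=\frac1{6\Lambda_2},
\end{equation}
where $\Lambda_i$ is such that the code is $(\rho_0,\eta_i,\Lambda_i)$-local with high probability. Fix a code with these properties and with distance at least $\delta M$. Let $\cN_1,\cN_2$ be the corresponding graphs, and abbreviate $\Bad_i=\Bad_{\cN_i}$.

\subsection{Two Properties of Random Blocks}

\begin{lemma}\label{lem:blocks}
With high probability over the blocks, the following hold.
\begin{enumerate}
\item[(i)] For $i=1,2$ and every $A\subseteq[n]$ with $|A|\ge\rho n$, we have $|\Bad_i(I_A)|\le2\eta_iM$.
\item[(ii)] For all $j,j'\in[n]$, possibly equal, at most $h:=2\Lambda_2\lceil\ln n\rceil$ edges of $\cN_2$ join $I_j$ to $I_{j'}$.
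\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U$ contain each site independently with probability $\rho_0$. Adding or removing a site changes $|\Bad_i(U)|$ by at most $\Lambda_i$. By the inequalities of McDiarmid and Hoeffding, $|\Bad_i(U)|\le2\eta_iM$ and $|U|\le\rho M$ except with probability $e^{-\Omega(M)}$. For fixed $A$, the set $I_A$ is uniform of size at least $\rho M$, so we can couple it to contain $U$ whenever $|U|\le\rho M$. In that case $\Bad_i(I_A)\subseteq\Bad_i(U)$. Since $M=n^2$, a union bound over the $2^n$ sets $A$ proves (i).

(ii) Let $u=\lceil\ln n\rceil$. Any set of more than $h$ edges of $\cN_2$ contains a matching of size $u$. There are at most $(\Lambda_2M)^u/u!$ matchings of $u$ oriented edges. Each has all its tails in $I_j$ and all its heads in $I_{j'}$ with probability at most $(n/(M-2u))^{2u}\le(2/n)^{2u}$. So a given pair $j,j'$ fails with probability at most $(4\Lambda_2)^u/u!=n^{-\omega(1)}$, and we sum over pairs.
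\end{proof}

\subsection{From Local Recovery to List Recovery (Proof of Theorem~\ref{thm:LR})}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:blocks}. Fix $Q$ with $|Q|\le2^{n^c}$, and put $p=n^{-3c}$. For $X\in\Omega$, let $A(X)=\{j:(j,X_j)\in Q\}$. To each $X$ with $|A(X)|\ge\rho n$ we assign a small subset of $Q$, its certificate, and we show that the certificate determines $X$.

\emph{Step 1: choosing the certificate.}
Write $A=A(X)$. Call $(j,y)\in Q$ \emph{far} if $y$ differs from $X_j$ in more than $\eta_2n$ rows outside $\Bad_2(I_A)$. Say that a set $P\subseteq A$ \emph{exposes} $(j,y)$ if $y$ differs from $X_j$ in some row in $\cl(I_P)$. We claim that some $P\subseteq A$ with $|P|\le2pn$ exposes every far pair.

For $e\notin\Bad_2(I_A)$, let $T_e$ be the set of $j'\in A$ such that $I_{j'}$ meets $\cN_2(e)$. Then $|T_e|\le\Lambda_2$ and $e\in\cl(I_{T_e})$. By Lemma~\ref{lem:blocks}(ii), a given $j'$ belongs to $T_e$ for at most $2h$ sites $e$ of any one block. So each $T_e$ intersects at most $2h\Lambda_2$ of the sets that come from the same block.

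Fix a far pair $(j,y)$. By greedy selection, among the rows outside $\Bad_2(I_A)$ where $y$ differs from $X_j$, we can find at least $\eta_2n/(2h\Lambda_2+1)$ whose sets $T_e$ are pairwise disjoint. Let $P$ contain each element of $A$ independently with probability $p$. For the selected rows, the events $T_e\subseteq P$ are independent. Each has probability at least $p^{\Lambda_2}=n^{-1/2}$, and each implies that $(j,y)$ is exposed. Hence
\[
\PP[\text{some far pair is not exposed}]
\le2^{n^c}\exp\Big(-\frac{\eta_2\sqrt n}{2h\Lambda_2+1}\Big)=o(1),
\]
because $c\le\frac16$ and $h=O(\ln n)$. This bound is uniform in $Q$ and $X$. Markov's inequality gives $|P|\le2pn$ with probability at least $\frac12$, which proves the claim. Fix such a $P$. The \emph{certificate} of $X$ is $\{(j,X_j):j\in P\}\subseteq Q$.

\emph{Step 2: the certificate determines the configuration.}
Suppose that $X$ and $X'$ have the same certificate. Let $\Delta=X+X'\in\Omega$ and $A'=A(X')$. The rows of $\Delta$ vanish on $I_P$, and hence on $\cl(I_P)$. For $j\in A'$, the pair $(j,X'_j)\in Q$ is therefore not exposed, so it is not far from $X$. By Lemma~\ref{lem:blocks}(i), the number of nonzero rows of $\Delta$ inside $I_{A'}$ is at most
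\[
n\cdot\eta_2n+|\Bad_2(I_A)|\le3\eta_2M .
\]
A nonzero row of $\Delta$ outside $\Bad_1(I_{A'})$ must be adjacent in $\cN_1$ to one of these rows. By \eqref{eq:hierarchy}, the total number of nonzero rows is thus at most
\[
2\eta_1M+3\Lambda_1\eta_2M=\tfrac78\delta M .
\]
Every column of $\Delta$ is then a codeword of weight less than $\delta M$, so $\Delta=0$.

\emph{Step 3: counting.}
The number of certificates is at most $(|Q|+1)^{2pn}\le2^{4n^{1-2c}}$, which is at most $2^{n^{1-c}}$ for large $n$.
\end{proof}

\subsection{Distance and Peeling (Proofs of Theorems~\ref{thm:ER} and~\ref{thm:sharp})}\label{sec:thresholds}

The next two lemmas are standard in the theory of LDPC codes~\cite{LMSS01,MM09}. We prove them in the form needed here.

\begin{lemma}\label{lem:distance}
Let $k\ge3$, and let $B$ be the incidence matrix of $M=\Theta(N)$ independent uniform $k$-subsets of $[N]$. Then $\ker B^T$ has linear distance.
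\end{lemma}

\begin{proof}
A codeword of weight $u$ is a set of $u$ hyperedges that covers every vertex an even number of times, so it touches at most $ku/2$ vertices. For $ku\le N$, the probability that such a set exists is at most
\[
\binom Mu\binom N{\lfloor ku/2\rfloor}\Big(\frac{ku}{2N}\Big)^{ku}
\le\Big[C\Big(\frac uN\Big)^{k/2-1}\Big]^u
\]
for a constant $C$. Choose $\delta$ so that $k\delta M\le N$ and the bracket is at most $\frac12$ for all $u\le\delta M$. The sum over $1\le u\le\delta M$ then tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $M/N\to\alpha\in(0,\infty)$. Let $B$ be the incidence matrix of $M$ independent hyperedges, each a uniform $K$-subset of $[N]$, where $K\ge2$ has a fixed law of bounded support. Put $\lambda(q)=\alpha\,\EE[Kq^{K-1}]$, and suppose that
\begin{equation}\label{eq:DE}
1-e^{-(1-\rho)\lambda(q)}<q\qquad\text{for all }q\in(0,1].
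\end{equation}
Then every ensemble with $\cC\subseteq\ker B^T$ has $\rl\le\rho$.
\end{lemma}

\begin{proof}
Call two hyperedges adjacent if they share a vertex. We use the local convergence of sparse random hypergraphs (see, e.g., \cite[Chapter~9]{MM09}): for each fixed radius, the empirical law of the neighborhoods of the hyperedges converges in probability to the law of a Galton--Watson hypertree. In this tree, each vertex lies in an independent Poisson number of further hyperedges of size $i$, with mean $\alpha i\,\PP[K=i]$.

Let $U$ contain each hyperedge independently with probability $\rho$. Say that a vertex $v\in e$ \emph{resolves} $e$ at depth $t\ge1$ if every other hyperedge at $v$ either lies in $U$ or is resolved at depth $t-1$ by one of its other vertices. Nothing is resolved at depth $0$. On the limiting tree, the probability $q_t$ that $v$ does not resolve $e$ at depth $t$ satisfies
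\[
q_0=1,\qquad q_t=1-e^{-(1-\rho)\lambda(q_{t-1})}.
\]
By \eqref{eq:DE}, $q_t\to0$. Given $\eta>0$, fix $t$ with $q_t<\eta/3$.

Let $\cN_0$ join distinct hyperedges at distance at most $t$. Suppose that the radius-$t$ neighborhood of $e$ is a hypertree and that $e$ is resolved at depth $t$. Solving the parity constraints from the leaves inward shows that $e\in\cl(U\cap\cN_0(e))$. Local convergence therefore gives $\EE_U|\Bad_{\cN_0}(U)|\le\eta M/2$ with high probability.

Finally, obtain $\cN$ from $\cN_0$ by deleting all edges at sites of degree greater than $\Lambda$. Whether $\cN(e)\ne\cN_0(e)$ depends only on the radius-$2t$ neighborhood of $e$, and the limiting tree is locally finite. For a large constant $\Lambda$, with high probability at most $\eta M/2$ sites are affected. The code is then $(\rho,\eta,\Lambda)$-local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ER}]
Lemma~\ref{lem:distance} gives distance at least $\delta M$ with high probability.

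Let $0\le\rho<1-K_*(k)/D$, and let $U$ be a uniform set of $\lfloor\rho M\rfloor$ sites. The rows of $B$ outside $U$ are i.i.d., and for some $d>K_*(k)$ there are at least $Nd/k$ of them. With high probability they are linearly dependent, so some nonzero codeword vanishes on $U$. Its support has size at least $\delta M$ and is disjoint from $\cl(U)$. Hence $\rs\ge1-K_*(k)/D$.

Now let $1-D_d(k)/D<\rho<1$. Here $\lambda(q)=Dq^{k-1}$. By the definition of $D_d(k)$, the two sides of \eqref{eq:DE} are never equal on $(0,1]$. The inequality holds at $q=1$, so it holds throughout. Lemma~\ref{lem:peel} gives $\rl\le1-D_d(k)/D$.

If $D>2K_*(k)$, then $\gamma\le\frac12<\rs$ for every $\beta$. The last assertion follows from Theorems~\ref{thm:dqi} and~\ref{thm:hard}, since $n=\Theta(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the heavy-tailed degree distribution of Luby, Mitzenmacher, Shokrollahi, and Spielman~\cite{LMSS01}, together with their device of adding a few extra checks. Fix an integer $k\ge1/\epsilon$, and let
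\[
\PP[K=i]=\frac k{k-1}\cdot\frac1{i(i-1)},\qquad2\le i\le k.
\]
Take $\lceil(1-R)M\rceil$ primary vertices and $\lceil\epsilon M\rceil$ secondary vertices. Each hyperedge independently consists of a uniform $K$-subset of the primary vertices and a uniform $3$-subset of the secondary vertices.

Lemma~\ref{lem:distance}, applied to the secondary vertices, gives linear distance. The rate is at least $R-\epsilon-o(1)$, so $\rs\ge R-\epsilon$. For the primary vertices and $q\in(0,1)$,
\[
\lambda(q)=\frac{k}{(k-1)(1-R)}\sum_{i=1}^{k-1}\frac{q^i}i
<\frac{k}{(k-1)(1-R)}\ln\frac1{1-q}.
\]
For $\rho=R+\epsilon$ we have $1-\rho\le(1-R)(k-1)/k$, and so $(1-\rho)\lambda(q)<-\ln(1-q)$. This is \eqref{eq:DE} on $(0,1)$, and \eqref{eq:DE} is immediate at $q=1$. Lemma~\ref{lem:peel} gives $\rl\le R+\epsilon$. The consequences for sampling follow from Theorem~\ref{thm:dqi}, Theorem~\ref{thm:hard}, and Proposition~\ref{prop:prange}.
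\end{proof}

\appendix

\section{Prange's Algorithm for Vector Spins}\label{app:prange}

We adapt the classical sampler of \cite[Appendix~B]{ZSSJ26}. The selected blocks may now be linearly dependent, so we fix them one at a time.

\begin{enumerate}
\item Draw $S\sim\nu_\theta$ and a uniform $X\in\Omega$.
\item For each $j\in S$ in increasing order: while $f_j(X_j)=-1$, redraw $X$ uniformly among the configurations that agree with it on the blocks in $S\cap[j-1]$. Give up if $n$ values of $X_j$ have been rejected.
\item Output $X$.
\end{enumerate}
Each redraw is done by Gaussian elimination, so the running time is polynomial.

\begin{proposition}\label{prop:prange}
If $\theta<\rs$, the output law has expected total variation distance $o(1)$ from $\mu_\beta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:free}, $S$ is free with high probability. For $j\in S$, let $F_j\subseteq\Sigma$ be the affine space of values of $X_j$ that are compatible with the values on the earlier blocks of $S$. If $S$ is free, then $|F_j|\ge2^r$.

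The function $f_j$ is independent of everything that happens before step $j$. For free $S$, the algorithm therefore gives up at that step with probability at most $n^22^{-r}+2^{-n}$, where the first term accounts for repeated draws. So it suffices to analyze the version that never gives up, counting nontermination as failure.

Let $\bar f_j$ be the average of $f_j$ over $F_j$. Given $S$, this version outputs $X$ with probability
\[
\pi_S(X)=\frac{w_S(X)}{\prod_{j\in S}(1+\bar f_j)},
\qquad\text{where}\qquad
w_S(X)=\frac1{|\Omega|}\prod_{j\in S}\big(1+f_j(X_j)\big),
\]
with $\pi_S(X)=0$ if $w_S(X)=0$. For numbers $a_j>-1$ we have $\prod_j(1+a_j)^{-1}\ge e^{-\sum_ja_j}\ge1-\sum_j|a_j|$. Hence $(w_S-\pi_S)_+\le w_S\sum_{j\in S}|\bar f_j|$.

For fixed $X$ and free $S$, we have $\EE_f|\bar f_j|\le2^{-r/2}$. Using $1+f_j\le2$ and the independence of the potentials,
\[
\EE_f\sum_X\big(w_S(X)-\pi_S(X)\big)_+\le2n\,2^{-r/2}.
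\]
For any other $S$, the left side is at most $1$.

The identity $1+\theta f=(1-\theta)+\theta(1+f)$ shows that the weight \eqref{eq:w} is $w=\sum_S\nu_\theta(S)w_S$. The output law $\pi=\sum_S\nu_\theta(S)\pi_S$ thus satisfies $\EE\sum_X(w(X)-\pi(X))_+=o(1)$. By Lemma~\ref{lem:energy}, which applies with high probability, the same holds with $\mu_\beta$ in place of $w$. That sum is the total variation distance.
\end{proof}

\end{document}
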